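# One Corruption at a Time: A Short Proof of Robust Sparse Vector Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A few dishonest users can distort statistics collected under local differential privacy (LDP). For sparse vector mean estimation, Zhao et al. recently bounded the error of their *Randomized Projection with Clipping* (RPC) estimator under every poisoning attack. Their proof takes a union bound over all corrupted sets, forged signals and error directions. In this paper, we give a simpler proof that counts none of these. We let the attacker corrupt one more user at a time. The gain at each step is controlled by an odd Lipschitz function of a single user's random vector, and in dimension $d$ such a function has typical size at most $\sqrt d$. Adding up the steps proves the theorem under both the additive and the strong contamination model. The proof is self-contained, gives explicit constants, and closes a small gap concerning the clipping threshold.

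## 1 Introduction

Under LDP, a server sees only randomized signals, which it must amplify to recover the statistic of interest. Forged signals are amplified as well, so LDP protocols are sensitive to poisoning [2, 5]. A robustness guarantee therefore has to cover every strategy available to the attacker.

**Existing Works.** Such guarantees were first obtained for users who hold a single item [2, 3, 4]. Zhao et al. [1] treated $n$ users who hold $m$-sparse vectors in dimension $d$. Their main result [1, Theorem 2] bounds the expected worst-case $\ell_1$ error of RPC when $q$ users are corrupted.

Their proof, the only one we know of, bounds how far an attack can move the estimate. It writes this distance as a maximum of up to $\binom nq2^{q+d}$ linear forms, applies Hoeffding's inequality to each, takes a union bound, and integrates the tail. Acharya, Sun and Zhang [3, Section 6.1] use the same scheme for a single-item protocol.

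**Our Goal.** We aim to prove the full theorem, for the same estimator and the same attackers, without counting attacks.

**Our Proposal.** We follow the worst-case error itself as the attacker's budget grows by one. After rounding the signals to two values, corrupting a user just reverses that user's random sign vector $\mathbf S$. The gain is at most $|f(\mathbf S)-f(-\mathbf S)|$, where $f$ is the error maximized over all the other corruptions. A maximum of Lipschitz functions has the same Lipschitz constant however many functions there are, so the number of attacks plays no role. The difference is odd in $\mathbf S$, so it has mean zero and size $O(\sqrt d)$. Choosing the best of $n$ users costs a further factor $O(\sqrt{\ln n})$.

Our contributions are as follows.

- We prove [1, Theorem 2] by a telescoping sum. The starting value is the clean-error term of the theorem, and the $q$ increments are its attack term.
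- We bound the bias correction factor by a fourth moment. This works at the stated threshold $\lceil\sqrt m\rceil$, whereas the calculation in [1] uses $\lceil\sqrt{2m}\rceil$.
- For two-point randomizers, we get a bound on the *increase* in error that no estimate of the distance moved can give.

**Table 1: Comparison of the two proofs.**

| Step | [1, Appendices D–F] | This paper |
|---|---|---|
| Correction factor | Splitting into ranges, then a tail bound | One polynomial inequality |
| Clean error | Separate privacy and projection errors | Variance of a sum of signs |
| Fixed corrupted set | Duality, tail bound, union over $2^{q+d}$ events, integration | One variance per corruption |
| Chosen corrupted set | The same with $\binom nq2^{q+d}$ events | One maximum of $n$ variables per corruption |

**Roadmap.** Sections 2 and 3 describe the setting. Section 4 presents the new argument, and Section 5 states the theorem. Section 6 treats general numerical values, Section 7 discusses related work, and Section 8 concludes. Appendices A–D contain the complete proof of the main theorem.

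## 2 Preliminaries

### 2.1 Randomizers

A randomizer $Q:[-1,1]\to\mathbb R$ is $\epsilon$-LDP if $\mathrm P(Q(u)\in O)\le e^\epsilon\,\mathrm P(Q(u')\in O)$ for all inputs $u,u'$ and measurable sets $O$. We use only two properties of $Q$, both assumed in [1, Theorem 2]:
$$\mathbb E[Q(u)]=u,\qquad |Q(u)|\le c_\epsilon .$$
For $\epsilon=O(1)$, the two-point mechanism [6] and the piecewise mechanism [7] have $c_\epsilon=O(1/\epsilon)$.

### 2.2 Notation

Let $[t]=\{1,\dots,t\}$ and $\operatorname{Clip}(u,a,b)=\max\{a,\min\{u,b\}\}$. For a threshold $R>0$, put $\phi(u)=\operatorname{Clip}(u,-R,R)$. A function $f$ is *1-Lipschitz* if $|f(\mathbf v)-f(\mathbf v')|\le\|\mathbf v-\mathbf v'\|_1$. The symbol $\lesssim$ hides a constant factor.

## 3 Problem Formulation and the Existing Estimator

### 3.1 Problem Formulation

User $i\in[n]$ holds a fixed vector $\mathbf x_i\in\{-1,0,1\}^d$ with exactly $m\ge1$ nonzero entries. The server wants to estimate $\mu=\frac1n\sum_i\mathbf x_i$.

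### 3.2 The RPC Estimator

In RPC [1], the server draws independent uniform vectors $\mathbf S_i\in\{-1,1\}^d$. Using independent private randomness, user $i$ computes
$$Y_i=R\,Q\big(\phi(\langle\mathbf x_i,\mathbf S_i\rangle)/R\big).$$
Thus $|Y_i|\le B:=c_\epsilon R$. The server receives possibly corrupted signals $Z_i$ and outputs
$$\hat\mu=\frac\alpha n\sum_{i=1}^nZ_i\mathbf S_i,\qquad \frac1\alpha=1-\mathbb E[\operatorname{Clip}(U,1-R,1+R)],\tag{1}$$
where $U$ is a sum of $m-1$ independent uniform signs. We write $\hat\mu_c$ for the output when $Z_i=Y_i$ for all $i$.

### 3.3 Threat Model

The attacker sees all vectors and signals. It picks a set $\mathcal C\in\mathcal F_q$, where $0\le q\le n$, and chooses any $Z_i\in[-B,B]$ for $i\in\mathcal C$. This interval contains every signal allowed in [1]. The other users send $Z_i=Y_i$. The families $\mathcal F_t$ depend on the model.

- **Additive contamination.** The corrupted users are fixed beforehand, and we number them $1,\dots,q$. Here $\mathcal F_t$ consists of all subsets of $[t]$.
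- **Strong contamination.** Here $\mathcal F_t$ consists of all subsets of $[n]$ with at most $t$ elements.

Let $\mathcal Z$ be the set of signal vectors that the attacker can produce. To treat both models together, put
$$\gamma=\begin{cases}\sqrt d&\text{(additive)},\\ \sqrt{2d\ln(2n)}&\text{(strong)}.\end{cases}$$

## 4 Our Proposal

### 4.1 The General Framework

Suppose for now that every signal is $\pm B$; convexity will reduce the general case to this one. Write $Y_i=B\sigma_i$ and $\mathbf X_i=\sigma_i\mathbf S_i$. An attack can only replace some of the $\mathbf X_i$ by $-\mathbf X_i$. For a fixed 1-Lipschitz loss $L:\mathbb R^d\to\mathbb R$, define the worst loss with budget $t$ by
$$M_t=\max_{\mathcal C\in\mathcal F_t}L\Big(\sum_{k=1}^n\mathbf X_k-2\sum_{k\in\mathcal C}\mathbf X_k\Big).\tag{2}$$
With the choice
$$L(\mathbf v)=\Big\|\mathbf v-\frac{n\mu}{\alpha B}\Big\|_1,\tag{3}$$
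the clean error is $(\alpha B/n)M_0$ and the worst-case error is $(\alpha B/n)M_q$.

### 4.2 The Strawman Bound

One reversal moves the sum in (2) by $2d$, so $M_t-M_{t-1}\le2d$. This is too large by a factor $\sqrt d$, since it ignores cancellation among the coordinates of the reversed vector. The following classical fact measures that cancellation.

**Lemma 1.** *Let $g:\{-1,1\}^d\to\mathbb R$ be odd and 1-Lipschitz, and let $\mathbf S$ be uniform. Then for all real $\lambda$,*
$$\mathbb E[g(\mathbf S)^2]\le d,\qquad \mathbb E[\cosh(\lambda g(\mathbf S))]\le e^{\lambda^2d/2}.$$

Appendix A proves it by induction on $d$.

### 4.3 One Corruption at a Time

The remaining obstacle is that the other corruptions may be adapted to the vector being reversed. We remove it by placing the maximum over those corruptions inside the function to which Lemma 1 is applied.

**Lemma 2.** *Let the pairs $(\mathbf S_i,\sigma_i)$ be independent across users, with $\mathbf S_i$ uniform on $\{-1,1\}^d$. The sign $\sigma_i$ may depend on $\mathbf S_i$. Then for $1\le t\le q$,*
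$$\mathbb E[M_t-M_{t-1}]\le2\gamma .$$

The proof is in Appendix B.

## 5 Theoretical Analysis

### 5.1 Estimation Error in Trusted Environments

Sparsity and clipping enter the analysis only through the next lemma. Its first assertion is due to Zhao et al. [1, Lemma 2]. We prove both assertions in Appendix C.

**Lemma 3.** *For every $R>0$, we have $0<\alpha<\infty$ and $\alpha\,\mathbb E[Y_i\mathbf S_i]=\mathbf x_i$. If $R\ge\sqrt m$, then $\alpha\le4$.*

In particular, $\hat\mu_c$ is unbiased, and its expected error is at most the sum of its $d$ coordinate standard deviations.

### 5.2 Estimation Error in Untrusted Environments

**Theorem 1.** *Let $R=\lceil\sqrt m\rceil$. Under either contamination model,*
$$\mathbb E\Big[\max_{Z_{1:n}\in\mathcal Z}\|\hat\mu-\mu\|_1\Big]\le8c_\epsilon\sqrt m\,\Big(\frac d{\sqrt n}+\frac{2q\gamma}n\Big).\tag{4}$$
*In particular, if $c_\epsilon=O(1/\epsilon)$, the following bounds hold.*

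*(1) Under additive contamination,*
$$\mathbb E\Big[\max_{Z_{1:n}\in\mathcal Z}\|\hat\mu-\mu\|_1\Big]\lesssim d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm}}{n\epsilon}.$$

*(2) Under strong contamination,*
$$\mathbb E\Big[\max_{Z_{1:n}\in\mathcal Z}\|\hat\mu-\mu\|_1\Big]\lesssim d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm\ln n}}{n\epsilon}.$$

The proof is in Appendix D. Parts (1) and (2) are the two conclusions of [1, Theorem 2]. The separate variance hypothesis made there is not needed.

**Remark 1.** The proof of part (1) uses no tail bound or exponential moment. Part (2) uses an exponential moment once, to choose one user out of $n$.

**Remark 2.** The calculation in [1, Appendix E.2] gives $1-1/\alpha\le2e^{-R^2/(2m)}$ and then takes $R=\lceil\sqrt{2m}\rceil$. At $R=\sqrt m$ the right side exceeds $1$, so it does not bound $\alpha$. Lemma 3 justifies the threshold stated in the theorem.

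**Remark 3.** Suppose that all signals, honest or forged, lie in $\{-B,B\}$, as with the two-point mechanism. Then Lemma 2 gives directly
$$\mathbb E\big[\max\|\hat\mu-\mu\|_1\big]\le\mathbb E\|\hat\mu_c-\mu\|_1+\frac{2\alpha Bq\gamma}n .$$
Thus one fixed corrupted user raises the expected error by at most $2\alpha B\sqrt d/n$, although that user can move the estimate by $2\alpha Bd/n$. A bound on $\|\hat\mu-\hat\mu_c\|_1$ cannot show this.

## 6 Extension to General Numerical Values

Lemma 2 does not refer to the data, so it also applies to the direct method of [1, Section 6], which omits the bias correction.

**Theorem 2.** *Let $\mathbf x_i\in[-1,1]^d$ satisfy $\|\mathbf x_i\|_2^2\le m\beta^2$ for some $\beta>0$. Run RPC with $\alpha=1$ and $R=1+\beta\sqrt{m\ln n}$. Under either model,*
$$\mathbb E\Big[\max_{Z_{1:n}\in\mathcal Z}\|\hat\mu-\mu\|_1\Big]\le c_\epsilon R\Big(\frac d{\sqrt n}+\frac{2q\gamma}n\Big)+\frac{2d}{\sqrt n}.$$

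The proof is in Appendix E. For $c_\epsilon=O(1/\epsilon)$ and $\beta\sqrt{m\ln n}\ge1$, this yields the rates of [1, Theorem 4].

## 7 Related Works

### 7.1 Sparse Vectors and Poisoning Attacks

Zhou et al. [8] used random signs and clipping for private sparse vector aggregation. Wang et al. [9] obtained the optimal rate without corruption. Cheu, Smith and Ullman [2] and Cao, Jia and Gong [5] studied poisoning of LDP protocols, and [2, 3, 4] give robust single-item protocols. RPC, its correction factor and the rates proved here are due to Zhao et al. [1].

### 7.2 Proof Techniques

The union bound in [1] can be written more compactly as a maximal inequality for a finite class [10], but it then still counts attacks and directions. It can also be replaced by the sub-Gaussian Chevet inequality [11, Theorem 8.7.1], a much deeper result. Both variants bound the distance moved, and so are subject to the limitation in Remark 3.

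Our auxiliary tools are standard. Lemma 1 is a special case of the Efron–Stein and bounded differences inequalities [10, 12], and the bound on a maximum of $n$ variables is also in [10]. Unbiased rounding to two values underlies the mechanism of [6]. Lemma 3 uses the fourth moment method [13], together with an identity whose Gaussian analogue is familiar from one-bit compressed sensing [14].

Changing one summand at a time is the usual hybrid method, seen for example in the proof of the contraction principle [15]. Our contribution is its application to the attacker's budget in Lemma 2, which we have not seen in earlier work.

## 8 Conclusion

For two-valued signals, each additional corruption changes the worst-case error of RPC by at most the fluctuation of an odd Lipschitz function. This proves the guarantee of Zhao et al. under both contamination models without counting attacks. It would be interesting to find a similar argument for the protocols with larger output alphabets that are used when $\epsilon$ is large.

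## A Proof of Lemma 1

For $d=0$, an odd function is zero. For $d\ge1$, write $g(\mathbf s)=h+a\,s(d)$, where $h$ and $a$ depend only on the first $d-1$ coordinates. The Lipschitz condition gives $|a|\le1$. The function $h$ is the average of $g$ over $s(d)$, so it is again odd and 1-Lipschitz. Averaging over the last coordinate gives
$$\mathbb E[g^2]=\mathbb E[h^2+a^2],\qquad \mathbb E[\cosh(\lambda g)]=\mathbb E[\cosh(\lambda h)\cosh(\lambda a)].$$
Since $a^2\le1$ and $\cosh(\lambda a)\le e^{\lambda^2/2}$, both claims follow by induction. ∎

## B Proof of Lemma 2

Fix $t$. Let $f_i(\mathbf v)$ be the worst loss when user $i$ contributes $\mathbf v$ and budget $t-1$ is spent on the others:
$$f_i(\mathbf v)=\max_{\mathcal D\in\mathcal F_{t-1},\ i\notin\mathcal D}L\Big(\mathbf v+\sum_{k\ne i}\mathbf X_k-2\sum_{k\in\mathcal D}\mathbf X_k\Big).$$
This is a maximum of 1-Lipschitz functions, so $g_i(\mathbf v)=\frac12\big(f_i(\mathbf v)-f_i(-\mathbf v)\big)$ is odd and 1-Lipschitz. The function $g_i$ is determined by $(\mathbf X_k)_{k\ne i}$, which is independent of $\mathbf S_i$. By conditioning on these vectors, both bounds of Lemma 1 hold for $G_i=|g_i(\mathbf S_i)|$.

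If $M_t>M_{t-1}$, a maximizing set in (2) has the form $\mathcal D\cup\{i\}$ with $\mathcal D\in\mathcal F_{t-1}$ and $i\notin\mathcal D$. Hence $M_t\le f_i(-\mathbf X_i)$. Also $f_i(\mathbf X_i)\le M_{t-1}$ by definition. Since $\mathbf X_i=\pm\mathbf S_i$,
$$M_t-M_{t-1}\le f_i(-\mathbf X_i)-f_i(\mathbf X_i)\le2G_i.\tag{5}$$

**Under additive contamination.** The index in (5) is $i=t$. Thus $M_t-M_{t-1}\le2G_t$ always, and $\mathbb E[G_t]\le\sqrt{\mathbb E[G_t^2]}\le\sqrt d$.

**Under strong contamination.** We always have $M_t-M_{t-1}\le2\max_iG_i$. For $\lambda>0$, Jensen's inequality gives
$$e^{\lambda\mathbb E[\max_iG_i]}\le\sum_{i=1}^n\mathbb E[2\cosh(\lambda G_i)]\le2n\,e^{\lambda^2d/2}.$$
Taking $\lambda=\sqrt{2\ln(2n)/d}$ yields $\mathbb E[\max_iG_i]\le\sqrt{2d\ln(2n)}$. ∎

## C Proof of Lemma 3

Drop the index $i$, and put $W=\langle\mathbf x,\mathbf S\rangle$ and $\kappa=\mathbb E[\phi(1+U)]$. We have $\operatorname{Clip}(U,1-R,1+R)=1-\phi(1-U)$, and $U$ is symmetric. So (1) says that $1/\alpha=\kappa$.

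Since $Q$ is unbiased and $\phi$ is odd,
$$\mathbb E[YS(j)]=\mathbb E[\phi(W)S(j)]=\mathbb E\Big[\phi\Big(x(j)+\sum_{l\ne j}x(l)S(l)S(j)\Big)\Big]=\kappa\,x(j).$$
For the last equality, the inner sum is symmetric, and it has the law of $U$ when $x(j)=\pm1$. Multiplying by $x(j)$ and summing over $j$ gives $m\kappa=\mathbb E[W\phi(W)]>0$. This proves the first assertion.

If $R\ge\sqrt m$, then for every real $w$,
$$w\phi(w)\ge\min\{w^2,m\}\ge w^2-\frac{w^4}{4m},$$
where the last step uses $(w^2-2m)^2\ge0$. As $W$ is a sum of $m$ independent uniform signs, $\mathbb E[W^2]=m$ and $\mathbb E[W^4]=3m^2-2m$. Hence $m\kappa\ge m/4$, that is, $\alpha\le4$. ∎

## D Proof of Theorem 1

**Rounding.** For fixed $\mathbf S_1,\dots,\mathbf S_n$, the worst-case error as a function of the honest signals is
$$\Phi(y)=\max_{\mathcal C\in\mathcal F_q}\ \max_{z\in[-B,B]^{\mathcal C}}\Big\|\frac\alpha n\Big(\sum_{i\notin\mathcal C}y_i\mathbf S_i+\sum_{i\in\mathcal C}z_i\mathbf S_i\Big)-\mu\Big\|_1 .$$
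It is convex in $y$, being a maximum of convex functions. With fresh independent coins, draw $\sigma_i\in\{-1,1\}$ with conditional mean $Y_i/B$. The pairs $(\mathbf S_i,\sigma_i)$ are independent across users, and Jensen's inequality gives $\mathbb E[\Phi(Y)]\le\mathbb E[\Phi(B\sigma)]$.

By convexity in $z$, the inner maximum is attained with every $z_i=\pm B$. At $y=B\sigma$, this reverses the signals in a subset of $\mathcal C$, and that subset also belongs to $\mathcal F_q$. Hence $\Phi(B\sigma)=(\alpha B/n)M_q$ for the loss (3).

**Telescoping.** Summing Lemma 2 over $t=1,\dots,q$ gives
$$\mathbb E[\Phi(Y)]\le\frac{\alpha B}n\big(\mathbb E[M_0]+2q\gamma\big).\tag{6}$$
By Lemma 3, $\mathbb E[\mathbf X_i]=\mathbb E[Y_i\mathbf S_i]/B=\mathbf x_i/(\alpha B)$, so $M_0=\|\sum_i(\mathbf X_i-\mathbb E\mathbf X_i)\|_1$. Each coordinate of this sum has mean zero and variance at most $n$. Thus $\mathbb E[M_0]\le d\sqrt n$. Finally, $\alpha B\le4c_\epsilon\lceil\sqrt m\rceil\le8c_\epsilon\sqrt m$, which proves (4).

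Part (1) is immediate. Part (2) follows from $\ln(2n)\le2\ln n$ for $n\ge2$. For $n=1$, the second term of (4) is at most a constant times the first. ∎

## E Proof of Theorem 2

The derivation of (6) did not use the data or the value of $\alpha$. With $\alpha=1$, the same variance bound gives
$$\frac Bn\,\mathbb E[M_0]\le\frac{Bd}{\sqrt n}+\|\mathbb E[\hat\mu_c]-\mu\|_1 .$$
To bound the bias, fix $i,j$, and put $x=x_i(j)$ and $T=\sum_{l\ne j}x_i(l)S_i(l)S_i(j)$. Since $\mathbb E[\phi(T)]=0$,
$$\mathbb E[Y_iS_i(j)]-x=\mathbb E[\phi(T+x)-\phi(T)-x].$$
The integrand has absolute value at most $1$ and vanishes when $|T|\le R-1$.

Hoeffding's inequality [10] states that $\mathrm P(|\sum_la_l\xi_l|>s)\le2e^{-s^2/(2v)}$ for independent uniform signs $\xi_l$, whenever $s\ge0$ and $\sum_la_l^2\le v$. With $v=m\beta^2$ and $s=R-1$, each coordinate of the bias is at most $2/\sqrt n$ in absolute value. Substituting into (6) proves the theorem. ∎
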